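# A Note on the Approximation Threshold of the Balanced Minimum Evolution Problem with Bounded Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catanzaro, Pesenti, and Pisanu gave an approximation algorithm for the *Balanced Minimum Evolution Problem (BMEP)* with positive distances. When the distances lie in $[1,R]$, its worst-case guarantee is linear in $R$. We show that, for large fixed $R$ and assuming $\mathcal P\neq\mathcal{NP}$, the best ratio achievable in polynomial time is $R\,e^{-\Theta(\sqrt{\ln R})}$. A deterministic algorithm achieves $R\,e^{-0.728\sqrt{\ln R}}$, whereas $R\,e^{-(1+o(1))\sqrt{\ln R}}$ is $\mathcal{NP}$-hard. On arbitrary instances with positive distances, and for every small fixed $\varepsilon>0$, the algorithm replaces their instance-dependent guarantee $r$ by $\varepsilon r+\exp(O(\ln^2(1/\varepsilon)))$. The degree of its running time depends on $R$ or $\varepsilon$, which is unavoidable under Gap-ETH.

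## 1 Introduction

Let $\Gamma$ be a set of $n\ge3$ items, and let $\mathbf D=\{d_{ij}\}$ be a symmetric nonnegative rational matrix indexed by $\Gamma$, with zero diagonal. An *Unrooted Binary Tree* (UBT) on $\Gamma$ is a tree whose leaves are the items and whose other vertices have degree 3. Write $\tau_{ij}$ for the number of edges between leaves $i$ and $j$. The *Balanced Minimum Evolution Problem* (BMEP) asks for a UBT $T$ on $\Gamma$ minimizing

$$L_{\mathbf D}(T)=\sum_{i\in\Gamma}\sum_{j\ne i}d_{ij}\,2^{-\tau_{ij}}. \tag{1}$$

This objective was proposed by Pauplin [10] for estimating phylogenies from distances between molecular sequences; see [1] for a survey. Recent work includes semidefinite and integer programming formulations [4, 9, 13]. As for worst-case guarantees, Fiorini and Joret [6] gave a 2-approximation for metric instances. They also proved that general instances cannot be approximated within some exponential factor unless $\mathcal P=\mathcal{NP}$, and Frohn [8] adapted their reduction to a fixed tree shape.

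The exponential lower bound uses zero distances, which are unusual in applications. Catanzaro, Pesenti, and Pisanu [2] therefore studied positive distances. Their main result is a polynomial-time algorithm with ratio

$$r=\min\{\rho,\;2+\varphi n\}.$$

Here $\rho$ measures the spread of the entries of $\mathbf D$, and $\varphi$ measures the violation of the triangle inequality; both are defined in Section 2. For distances in $[1,R]$ one has $r\le R$, and $r$ can be of order $R$. To our knowledge, no guarantee sublinear in $R$ was known.

We prove that the linear dependence can be beaten, and we determine by how much.

- For every small fixed $\varepsilon>0$, a deterministic polynomial-time algorithm has ratio $\varepsilon r+C_\varepsilon$ on all instances with positive distances, where $C_\varepsilon=\exp(O(\ln^2(1/\varepsilon)))$. The order of $\ln C_\varepsilon$ is optimal unless $\mathcal P=\mathcal{NP}$ (Proposition 5.2).
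- For every large fixed $R$, the instances with $r\le R$ can be approximated within $R\,e^{-0.728\sqrt{\ln R}}$ in polynomial time (Proposition 5.2). The ratio $R\,e^{-(1+o(1))\sqrt{\ln R}}$ is $\mathcal{NP}$-hard already for distances in $\{1,R\}$ (Proposition 4.2).
- Under Gap-ETH, no single polynomial-time algorithm has ratio $o(R)$, so the degree of the running time has to grow (Proposition 4.3).

These gains are asymptotic. For moderate $\rho$ and $n\ge5$, we also give a simple matching algorithm with ratio $1+(\frac12+\frac1n)(\rho-1)$ (Proposition 5.4).

Section 2 collects the notation and the results that we quote. Section 3 studies three operations on UBTs, Section 4 proves the lower bounds, and Section 5 presents the algorithms.

## 2 Notation, Definitions, and Earlier Results

It is convenient to double the objective. We set

$$p_{ij}=2^{1-\tau_{ij}},\qquad c(T)=\sum_{i}\sum_{j\ne i}p_{ij}d_{ij}=2L_{\mathbf D}(T),$$

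and we write $OPT$ for the minimum of $c$ over the UBTs on $\Gamma$. We also use UBTs on subsets of $\Gamma$. A UBT on one item is a single vertex of cost 0, and a UBT on two items is an edge.

Kraft's equality (see [1]) gives $\sum_{j\neq i}p_{ij}=1$. More generally, if a vertex $v$ is at distance $g\ge1$ from the leaf $i$, then

$$\sum_{j:\ v\text{ is on the path from }i\text{ to }j}p_{ij}=2^{1-g}. \tag{2}$$

Applied on both sides of an edge, Kraft's equality also shows that the ordered pairs separated by that edge have total weight $\sum p_{ij}=2$.

At each inner vertex of a path in $T$, the third edge leads to a subtree that *hangs* from the path. For a set $A$ of leaves, $T|A$ is obtained from the smallest subtree containing $A$ by suppressing the vertices of degree 2. We put $c(T|\emptyset)=0$. If exactly $g$ of the subtrees hanging from the path between $i,j\in A$ meet $A$, then the weight $p_{ij}$ in $T|A$ is $2^{-g}$.

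Choose independently and uniformly a cyclic order of the three edges at each internal vertex of $T$. Walking around the resulting plane tree visits the leaves in a cyclic order, called the *random tour* of $T$. If $T$ is rooted at any leaf, the two children of each internal vertex are visited in an order given by an independent fair coin.

**Proposition 2.1** (Semple and Steel [12]; see also [6]). *For every set $A$ of leaves, $c(T|A)$ is the expected length of the random tour of $T$ after the leaves outside $A$ are skipped.*

Indeed, with $g$ as above, $j$ is the first leaf of $A$ after $i$ with probability $2^{-g}$. As noted in [6], it follows that a shortest tour on $\Gamma$, and hence a minimum spanning tree, has length at most $OPT$.

**Proposition 2.2** (Fiorini and Joret [6, Lemma 4.1]). *Extend $c$ to trees with leaf set $\Gamma$ and internal degrees at least 3, by letting $p_{ij}$ be the product of $1/(\deg v-1)$ over the inner vertices $v$ of the path from $i$ to $j$. Any such tree can be turned in polynomial time into a UBT of no greater cost.*

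We call $\mathbf D$ *positive* if its off-diagonal entries are positive. Let $a_1\le\dots\le a_{n-1}$ be the off-diagonal entries of row $i$. Following [2], put

$$L_i^-=\sum_{g=1}^{n-2}\frac{a_g}{2^{g+1}}+\frac{a_{n-1}}{2^{n-1}},\qquad L_i^+=\sum_{g=1}^{n-2}\frac{a_{n-g}}{2^{g+1}}+\frac{a_1}{2^{n-1}}.$$

Let $\delta\ge0$ be the least number such that $d_{ik}\le d_{ij}+d_{jk}+\delta$ for all distinct $i,j,k$. For positive $\mathbf D$, define

$$\rho=\frac{\sum_iL_i^+}{\sum_iL_i^-},\qquad \varphi=\frac{\delta}{2\sum_iL_i^-},\qquad r=\min\{\rho,\,2+\varphi n\}.$$

**Proposition 2.3** (Catanzaro et al. [2, Propositions 4.1 and 5.1]). *Every UBT $T$ on $\Gamma$ satisfies $\sum_iL_i^-\le L_{\mathbf D}(T)\le\sum_iL_i^+$. Positive instances can be approximated within $r$ in polynomial time.*

In [2], $\delta$ is defined with an absolute value, which can only increase it, but the proof there uses only the inequality above. All our results hold under either definition.

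Let $m_i=\max_jd_{ij}$ and $U=\min\{\sum_im_i,\ n\delta\}$. If the first term attains the minimum, put $u_i=m_i$ for all $i$. Otherwise put $u_i=\delta$ for all $i$. Write $u(S)=\sum_{i\in S}u_i$, so that $u(\Gamma)=U$. Since $m_i\le4L_i^+$ and $2\sum_iL_i^-\le OPT$, every positive instance satisfies

$$U\le 2r\cdot OPT. \tag{3}$$

The last two results are needed only in Section 4. The first is Feige's multi-prover system for 3CNF-5 formulas.

**Proposition 2.4** (Feige [5, Section 2.3]). *There is $\alpha>0$ such that, for every $q\ge2$, there is an even $\ell_0$ for which the following problem is $\mathcal{NP}$-hard for each fixed positive multiple $\ell$ of $\ell_0$.*

*We are given a finite set $\Omega$. Each $\omega\in\Omega$ specifies a question for each of $q$ provers, and every question of a prover arises from exactly $15^{\ell/2}$ elements $\omega$. Each question has at most $4^\ell$ answers. An answer $a$ of prover $i$ to its question under $\omega$ has a label $\pi_{\omega,i}(a)\in\{0,1\}^\ell$. A strategy fixes one answer to each question of each prover. The task is to distinguish two cases:*

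- *(Yes) Under some strategy, all $q$ labels agree for every $\omega$.*
- *(No) Under every strategy, the fraction of $\omega$ for which some two labels agree is at most $q^22^{-\alpha\ell}$.*

The *Gap Exponential Time Hypothesis* (Gap-ETH) states that, for some $\xi>0$, no algorithm, even a randomized one, distinguishes in time $O(2^{\xi N})$ satisfiable 3CNF formulas with $N$ variables and $O(N)$ clauses from those that are not $(1-\xi)$-satisfiable.

**Proposition 2.5** (Chalermsook et al. [3]). *Under Gap-ETH, there are $\alpha',b_0>0$ such that, for all fixed integers $b'\ge b\ge b_0$, no algorithm distinguishes in time $O(N^{\alpha' b})$ the $N$-vertex graphs with a clique of size $b'$ from those with no clique of size $b$.*

## 3 Cutting, joining, and thinning UBTs

We first show that every UBT can be cut into a few small UBTs at a constant-factor loss. The vertex partition in the proof is of the kind used by Frederickson [7].

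**Proposition 3.1.** *Let $T$ be a UBT on $\Gamma$, and let $1\le K<n$ be an integer. Then $\Gamma$ has a partition into at most $32n/K$ sets $A$, each contained in a subtree of $T$ with at most $K$ vertices, such that $\sum_Ac(T|A)\le8c(T)$.*

*Proof.* Partition the vertices of $T$ into as few connected clusters as possible, subject to each cluster having at most $K$ vertices and at most three outgoing edges. Singletons show that such a partition exists. Contracting the clusters gives a tree with at least two nodes and maximum degree at most 3. More than half of its nodes have degree at most 2.

The union of such a cluster with a neighboring cluster has at most three outgoing edges. By minimality, it has more than $K$ vertices. Thus every cluster of degree at most 2 is equal or adjacent to a cluster with more than $K/2$ vertices. There are at most $4n/K$ clusters of the latter kind, and so at most $2\cdot4\cdot4n/K$ clusters in all.

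Take as the sets $A$ the nonempty intersections of the clusters with $\Gamma$. The path between $i,j\in A$ lies in their cluster. If a subtree hanging from it misses $A$, then this subtree, together with its attaching edge, contains an outgoing edge of the cluster. Hence at most three hanging subtrees miss $A$, and passing to $T|A$ multiplies $p_{ij}$ by at most 8. □

Conversely, UBTs can be joined at a small price per tree. The spanning tree part of the argument follows the idea of [6].

**Proposition 3.2.** *Given UBTs $T_1,\dots,T_q$ whose leaf sets partition $\Gamma$, one can find in polynomial time a UBT $T$ on $\Gamma$ with*

$$c(T)\le\sum_{g=1}^qc(T_g)+2\,OPT+2qU/n.$$

*Proof.* Let $a$ and $b$ be leaves of different trees. To join the trees at $a$ and $b$, subdivide the edges incident to $a$ and $b$ and connect the two new vertices. If a tree is a single vertex, use that vertex instead of a new one.

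Define a random leaf $I_a$ of the tree containing $a$. If that tree is a single vertex, then $I_a=a$. Otherwise $I_a=a$ with probability $1/2$, and $I_a=j\ne a$ with probability $p_{aj}/2$. Define $I_b$ in the same way, independently.

The join halves the weights of the old pairs involving $a$ or $b$ and leaves the other old weights unchanged. A new pair $i,j$, with $i$ in the tree of $a$, receives weight $\Pr(I_a=i)\Pr(I_b=j)$ in each direction. The total cost therefore increases by

$$2\,\mathbb E\,[\,d_{I_aI_b}-d_{aI_a}-d_{bI_b}\,]. \tag{4}$$

Suppose that $U=\sum_im_i$. Then (4) is at most $2\,\mathbb E\,m_{I_a}$. By symmetry of $p$ and Kraft's equality, $\sum_{a\in\Gamma}\mathbb E\,m_{I_a}=U$. At each of the $q-1$ steps we can thus choose $a$ so that the increase is at most $2U/n$.

Suppose that $U=n\delta$. Each of the events $I_a\ne a$ and $I_b\ne b$ has probability at most $1/2$, so the definition of $\delta$ bounds (4) by $2d_{ab}+2\delta$. At each step choose $a,b$ in different trees with $d_{ab}$ minimum. This is Kruskal's algorithm with the initial trees contracted. The chosen distances therefore sum to at most the length of a minimum spanning tree, which is at most $OPT$. □

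Deleting leaves can increase the cost greatly, because it brings the remaining leaves closer together. The next proposition controls this effect when roughly one leaf in $t$ survives. It is the source of the square root in our bounds.

**Proposition 3.3.** *Let $t\ge1$ be an integer, and let $T$ be a UBT on a set $S\subseteq\Gamma$ with $|S|\le K=\lceil e^t\rceil$. Let $N_j$, $j\in S$, be random positive integers, not necessarily independent, with*

$$\mathbb E\,e^{N_j/2}\le2e^{(\sqrt e-1)t}. \tag{5}$$

*Given these integers, put each $j$ in a set $A$ independently with probability $1/N_j$. Then*

$$\mathbb E\,c(T|A)\le2^{\,et^2+3t+3}\,c(T)+O(t^6e^{-t})\,u(S),$$

*where the implied constant is absolute.*

*Proof.* We may assume $|S|\ge2$. Put $s=9t^2$ and $h=\lceil et^2\rceil+3t+1$, and note that $K\le2e^t$.

Let $J\subseteq S$ have $g\ge1$ elements. By convexity and the inequality $g/(2N)+N/2\ge\sqrt g$,

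$$\mathbb E\,2^{-|A\cap J|}=\mathbb E\prod_{j\in J}\Big(1-\frac1{2N_j}\Big)\le\frac1g\sum_{j\in J}\mathbb E\,e^{-g/(2N_j)}\le2e^{(\sqrt e-1)t-\sqrt g}.$$

In particular,

$$\mathbb E\,2^{-|A\cap J|}\le2e^{-t}\ \text{ if }|J|\ge et^2,\qquad \Pr(A\cap J=\emptyset)\le2e^{-2t}\ \text{ if }|J|\ge s. \tag{6}$$

Take the random tour of $T$, independently of $A$. For $i\in S$, let $\sigma(i)$ be the first leaf of $A\setminus\{i\}$ after $i$, with $\sigma(i)=i$ if there is none. By Proposition 2.1,

$$\mathbb E\,c(T|A)=\mathbb E\sum_{i\in A}d_{i\sigma(i)}. \tag{7}$$

Call $i$ *far* if $\tau_{i\sigma(i)}\ge h$, the distance being measured in $T$. We claim that

$$\Pr(i\text{ is far})\le\eta:=(10+4sh)e^{-t}. \tag{8}$$

Root $T$ at $i$. For $v\ne i$, let $S_v$ be the set of leaves in the subtree rooted at $v$. Call $v$ and its subtree *big* if $|S_v|\ge s$, and *small* otherwise. Let $b(v)$ be the number of big subtrees hanging from the path from $i$ to $v$.

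At every depth, the sum of $2^{-b(v)}$ over the big vertices is at most 1. This follows by induction, since a big vertex passes half of its value to each of two big children, or all of it to its only big child. Now charge each vertex $v$ of depth $h$ to its lowest big ancestor $v'$, possibly $v$ itself. Then $b(v)\ge b(v')$. Each $v'$ is charged at most $2s$ times, because each of its small children has fewer than $s$ leaves below it. Hence

$$\sum_{v\text{ of depth }h}2^{-b(v)}\le2sh. \tag{9}$$

If there is no big vertex, then (9) holds because the sum has fewer than $s$ terms.

Let $\mathcal E$ be the event that $A$ meets every big subtree. By (6), it fails with probability at most $2K\cdot2e^{-2t}\le8e^{-t}$.

Fix $v$ of depth $h$. Form a set $J_v$ by taking one leaf from each of the $h-1-b(v)$ small subtrees hanging from the path to $v$. For $\sigma(i)$ to lie in $S_v$, the tour must first proceed towards $v$ at every vertex whose hanging subtree meets $A$. Therefore

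$$\Pr(\sigma(i)\in S_v\text{ and }\mathcal E)\le2^{-b(v)}\,\mathbb E\,2^{-|A\cap J_v|}.$$

There are at most $K$ vertices of depth $h$, so those with $b(v)>3t$ contribute at most $K8^{-t}\le2e^{-t}$ in total. The others have $|J_v|\ge et^2$, and by (6) and (9) they contribute at most $4sh\,e^{-t}$. If $i$ is far, then $\sigma(i)\in S_v$ for some $v$ of depth $h$. This proves (8).

We now bound (7). If $i$ is not far, then $d_{i\sigma(i)}\le2^h\sum_{j\neq i}p_{ij}d_{ij}$. Such leaves contribute at most $2^hc(T)$. If $u_i=m_i$ for all $i$, the far leaves contribute at most $\eta\,u(S)$ in expectation.

Suppose instead that $u_i=\delta$ for all $i$. For far $i$, let $g_i\le K$ be the number of steps of the tour from $i$ to $\sigma(i)$, and put $g_i=0$ for the other leaves. For far $i$, the distance $d_{i\sigma(i)}$ is at most the length of this stretch of the tour plus $g_i\delta$. The stretches of distinct $i\in A$ share no step, so their expected total length is at most $c(T)$. If $g_i>s$, then the $s$ leaves following $i$ all miss $A$. Thus (6) and (8) give

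$$\mathbb E\,g_i\le s\eta+K\cdot2e^{-2t}\le s\eta+4e^{-t}.$$

In both cases, (7) is at most $(2^h+1)c(T)+(s\eta+4e^{-t})u(S)$, and the statement follows. □

## 4 Hard instances of the BMEP with two distances

We need the hardness of set cover with sets of bounded size, in a specific gap form. This is essentially Trevisan's version [14] of Feige's reduction [5]. We include the proof to record the parameters.

**Proposition 4.1.** *For every $\gamma>0$ there is $C$ such that, for every sufficiently large integer $t$, the following problem is $\mathcal{NP}$-hard for some $B\le e^{(1+\gamma)t}$. Given $B$-element subsets $S_1,\dots,S_m$ of a set $X$, with each element in at most $t^C$ of them, distinguish two cases:*

- *(Yes) Some of the sets partition $X$.*
- *(No) Any $t|X|/B$ or fewer of the sets leave at least $e^{-(1+\gamma)t}|X|$ elements uncovered.*

*Proof.* Fix $q$ with $-q\ln(1-1/q)<1+\gamma$, and put $J=q(t+1)$. Apply Proposition 2.4 with the least admissible $\ell$ such that $J^2q^22^{-\alpha\ell}\le1/(2(t+1))$. Then $\ell=O(\ln t)$. Put

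$$M=\big\lceil2J\ln(q2^\ell+1)\,(1-1/q)^{-J}\big\rceil,\qquad Y=\{1,\dots,M\}\times\mathbb Z_q.$$

For each label $\lambda$, choose an independent random map $g_\lambda:\{1,\dots,M\}\to\mathbb Z_q$. The sets $Y_{\lambda,i}=\{(y,z):z+g_\lambda(y)=i\}$, $i\in\mathbb Z_q$, partition $Y$ into parts of size $M$.

A fixed collection of at most $J$ parts with distinct labels covers all the points $(y,0)$ with probability at most $\exp(-M(1-1/q)^J)\le(q2^\ell+1)^{-2J}$. There are at most $(q2^\ell+1)^J$ such collections. We can therefore fix maps, of constant size, for which none of them covers $Y$.

Index the provers by $\mathbb Z_q$ and let $X=\Omega\times Y$. For each prover $i$, question $Q$, and answer $a$, create the union of the sets $\{\omega\}\times Y_{\pi_{\omega,i}(a),i}$ over those $\omega$ that send $Q$ to $i$. These sets have size $B=15^{\ell/2}M$, and each element lies in at most $q4^\ell=t^{O(1)}$ of them. In the Yes case, the sets of the agreeing strategy partition $X$.

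In the No case, select at most $t|X|/B$ sets. On average over $\omega$, at most $tq$ of them meet $\{\omega\}\times Y$. Call $\omega$ *light* if at most $J$ do. By Markov's inequality, at least a fraction $1/(t+1)$ of $\Omega$ is light.

If $\omega$ is light and $\{\omega\}\times Y$ is covered, then two selected answers of different provers have the same label under $\omega$. Answer each question by an independent uniformly random selected answer, or arbitrarily if there is none. This strategy produces an agreement at $\omega$ with probability at least $J^{-2}$. Such $\omega$ therefore form a fraction at most $J^2q^22^{-\alpha\ell}\le1/(2(t+1))$ of $\Omega$.

It follows that at least $|\Omega|/(2(t+1))=|X|/(2(t+1)qM)$ elements are uncovered. By the choice of $q$, both $B$ and $2(t+1)qM$ are at most $e^{(1+\gamma)t}$ for large $t$. □

Our reduction strings copies of each set into long chains, in which items at most about $\log_2R$ positions apart are at distance 1. A cheap UBT has to follow these chains and cannot skip too many of their items. It therefore yields a small family covering almost everything.

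**Proposition 4.2.** *For every $\varepsilon>0$ and every sufficiently large integer $R$, it is $\mathcal{NP}$-hard to approximate the BMEP within $R\,e^{-(1+\varepsilon)\sqrt{\ln R}}$ on instances whose off-diagonal entries lie in $\{1,R\}$.*

*Proof.* Apply Proposition 4.1 with $\gamma=\varepsilon/5$ and $t=\lceil\sqrt{\ln R}\,\rceil$. Asymptotic notation in this proof refers to $R\to\infty$ with $\gamma$ fixed, uniformly over the instances.

*Construction.* Let $k=\lceil\log_2R\rceil$, and let $w$ be the power of 2 with $k<w\le2k$. Let $\mathbb F$ be the smallest field of characteristic 2 with at least $\max\{m,w,R\}$ elements. Choose distinct $z_1,\dots,z_m\in\mathbb F$ and put $g_s=(1,z_s,z_s^2)$. Any three or fewer of these vectors are linearly independent. The set of items is $\Gamma=X\times\mathbb F^3$, which has polynomial size.

For each $s$ and each affine line $\Lambda$ with direction $g_s$, we order $S_s\times\Lambda$ into a *chain*. Split $\Lambda$ into groups of $w$ points, and write $S_s=\{x_1,\dots,x_B\}$. A group $\{y_1,\dots,y_w\}$ gives the *block*

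$$(x_1,y_1),\dots,(x_1,y_w),\ (x_2,y_1),\dots,(x_2,y_w),\ \dots,\ (x_B,y_1),\dots,(x_B,y_w).$$

The chain is the concatenation of its blocks. Two distinct items are *close* if they are at most $k$ positions apart in some chain. Put $d_{ij}=1$ for close pairs and $d_{ij}=R$ for all other pairs of distinct items. The construction has three properties.

(a) *Two close items lie together in exactly one chain.* Since $w>k$, their second coordinates differ. These two points determine the line, and hence $s$.

(b) *A set of at least two pairwise close items lies in a single chain.* For three such items, the differences of their second coordinates are nonzero multiples of some $g_s,g_{s'},g_{s''}$ and sum to zero. This forces $s=s'=s''$, so the three items lie in one chain. The general case follows from (a).

(c) *Each item is close to at most $\kappa=2kt^C$ others.* Indeed, $(x,y)$ lies in one chain for each set containing $x$.

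*The Yes case.* The chains of the sets in the partition of $X$ partition $\Gamma$. There are at most $n/R$ of them. Concatenate them, and attach the items in this order to a caterpillar, that is, a UBT whose internal vertices form a path.

Each boundary between chains corresponds to an edge, so the ordered pairs in different chains have total weight at most $2n/R$. Items that are $g$ positions apart have $\tau_{ij}\ge g$. The ordered pairs more than $k$ positions apart therefore have total weight at most $2n\sum_{g>k}2^{1-g}\le4n/R$. All remaining pairs are close, and so

$$OPT\le n+R\cdot6n/R=7n.$$

*The No case.* Put $\beta=e^{-(1+4\gamma)t}$. We show that $OPT>\beta Rn$. This suffices, since $\beta R/7\ge R\,e^{-(1+\varepsilon)\sqrt{\ln R}}$ for large $R$.

Suppose that $c(T)\le\beta Rn$. Let $W_i$ be the sum of $p_{ij}$ over the items $j\neq i$ that are not close to $i$. Then $\sum_iW_i\le\beta n$. Put

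$$h=\lfloor\gamma t\rfloor,\qquad a=\lfloor h/2\rfloor,\qquad \mu=8^h\beta n.$$

Since $n\ge R^3$, $\ln8<2.1$, and $\kappa=t^{O(1)}$, for large $R$ we have

$$1\le\mu\le e^{-(1+1.9\gamma)t}\,n,\qquad 2^a\ge4\kappa. \tag{10}$$

Call a leaf $i$ *faulty* if $W_i\ge4^{-h}$. For a vertex $v$, let $\Gamma_v$ be the set of leaves within distance $h$ of $v$ in $T$, and let $\nu(v)$ be a leaf nearest to $v$. Call $v$ *regular* if $\Gamma_v$ has at least two elements and contains no faulty leaf.

*Step 1: at most $4\mu$ vertices are not regular.* There are at most $4^h\beta n$ faulty leaves, and at most $2^h$ vertices lie within distance $h$ of a given leaf. So the set $Z$ of vertices within distance $h$ of a faulty leaf has size at most $\mu$.

A leaf $i$ with no other leaf within distance $a$ is faulty, because $W_i\ge1-\kappa2^{-a}\ge3/4$. Consequently, every $v\notin Z$ within distance $a$ of $\nu(v)$ is regular.

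Next, let $v$ be at distance exactly $a$ from $i=\nu(v)$. Every leaf $j$ reached from $i$ through $v$ has $\tau_{ij}\ge2a$. By (2) and (c), $W_i\ge2^{1-a}-\kappa2^{1-2a}\ge4^{-h}$, and so $v\in Z$.

Finally, the vertices at distance greater than $a$ from all leaves have degree 3 and induce a forest. Their number is thus at most the number of edges leaving this forest. All these edges end in $Z$, so there are at most $3\mu$ of them. This completes Step 1.

*Step 2: the regular leaves lie in few blocks.* By Step 1, the regular vertices induce a forest with at most $12\mu+1\le13\mu$ components.

Let $v,v'$ be equal or adjacent regular vertices. Any two leaves $i,j\in\Gamma_v\cup\Gamma_{v'}$ have $p_{ij}\ge4^{-h}>W_i$, so they are close. By (a) and (b), each component $F$ therefore has one chain that contains $\Gamma_v$ for all $v\in F$. Let the *position* of $v\in F$ be that of $\nu(v)$ in this chain. By (a), the positions of $v,v'\in F$ differ by at most $k$ whenever $\nu(v)$ and $\nu(v')$ are equal or close. In particular, this holds for adjacent vertices.

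For each component $F$ that contains leaves of $T$, let $I_F$ be the shortest interval of its chain containing those leaves. Let $n_F$ be the number of internal vertices of $T$ in $F$. The path of $T$ between the two ends of $I_F$ lies in $F$ and has at most $n_F+1$ edges. Cut it into consecutive segments of

$$H=\lceil(1+\gamma)t/\ln2\rceil$$

edges, followed by a shorter remainder. Call a segment from $v$ to $v'$ *broken* if $\nu(v)$ and $\nu(v')$ are neither equal nor close. The position changes by at most $k$ across an unbroken segment. It changes by at most $kH$ across a broken segment or the remainder.

If a broken segment starts at $v$, then $W_{\nu(v)}\ge2^{-H-2h}$. At most $2^{H+2h}\beta n$ leaves satisfy this inequality, and each equals $\nu(v)$ for at most $2^h$ regular vertices $v$. Distinct segments start at distinct vertices, so at most $2^H\mu$ segments are broken in all. Since $\sum_Fn_F\le n$, we obtain

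$$\sum_F|I_F|\le\frac{kn}{H}+3kH\cdot13\mu+kH\,2^H\mu.$$

Here $k/H\le t/(1+\gamma)+1$. The last two terms are $o(n)$, by (10) and the bound $2^H\le2e^{(1+\gamma)t}$.

Mark the blocks of the chain of $F$ that meet $I_F$. Their total size is at most $|I_F|+2wB$, and $2wB\cdot13\mu=o(n)$ by (10). For large $R$, the sizes of all marked blocks thus sum to at most $(t-1)n$. These blocks contain every regular leaf.

*Step 3: the contradiction.* Each block is a disjoint union of $w$ sets of the form $S_s\times\{y\}$. The marked blocks supply at most $(t-1)|\mathbb F|^3|X|/B$ such sets. By Markov's inequality, at least a fraction $1/t$ of the points $y\in\mathbb F^3$ receive at most $t|X|/B$ of them. By the No condition, at least $t^{-1}e^{-(1+\gamma)t}n$ items lie in no marked block.

None of these leaves is regular. By (10), their number exceeds $4\mu$ for large $R$, contrary to Step 1. □

If the degree of the running time may not depend on $R$, then the lower bound becomes linear, under a stronger hypothesis.

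**Proposition 4.3.** *Assume Gap-ETH. For every $a\ge1$ there is $\varepsilon>0$ such that, for every fixed integer $R\ge2$, no algorithm running in time $O(n^a)$ approximates the BMEP within $\varepsilon R$ on instances with off-diagonal entries in $\{1,R\}$.*

*Proof.* In Proposition 2.5, choose an integer $b\ge\max\{b_0,2\}$ with $\alpha'b\ge3a+7$. Put $K=64b$ and $\varepsilon=2^{-K}/(3K)$. Given $R$, choose $b'\ge b$ with $(2+\ln b')/b'\le1/R$.

Let $G$ be a graph on $\{1,\dots,N\}$, and choose a prime $f$ with $N+K<f\le2(N+K)$. Let $\Gamma=\mathbb F_f^3$ and $g_v=(v,v^2,v^3)$. We use the standard fact, a consequence of Newton's identities, that a sum of three vectors $g_v$ determines the multiset of its summands. Call two items close if their difference is $g_v-g_{v'}$ for an edge $vv'$ of $G$. Assign distance 1 to close pairs and $R$ to the others. Then $n=O(N^3)$, and the construction takes time $O(N^7)$.

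Suppose that $G$ has a clique $Q$ of size $b'$. Every translate of $\{g_v:v\in Q\}$ consists of pairwise close items. By averaging, some translate covers at least a fraction $b'/n$ of any given set of items. After $\lceil(n/b')\ln b'\rceil$ greedy steps, at most $n/b'$ items remain uncovered. Hence $\Gamma$ has a partition into at most $n/R$ sets of pairwise close items. The caterpillar listing these sets consecutively costs at most $3n$.

Suppose that $G$ has no clique of size $b$. We claim that no $b$ items are pairwise close. Otherwise, after a translation, they consist of $0$ and $b-1$ vectors $g_x-g_y$ with $xy$ an edge. For two of these, $g_x-g_y$ and $g_{x'}-g_{y'}$, closeness gives an edge $vv'$ with $\{x,y',v'\}=\{y,x',v\}$ as multisets. Thus either $x=x'$ and $yy'$ is an edge, or $y=y'$ and $xx'$ is an edge. Distinct ordered pairs that pairwise agree in a coordinate all agree in the same coordinate. We obtain a clique of size $b$, which proves the claim.

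Now apply Proposition 3.1 to any UBT $T$. The parts with fewer than $b$ items contain at most $n/2$ items in total, so at least $n/(2K)$ parts have $b$ or more items. Each of these contains a pair with $d_{ij}=R$ and $\tau_{ij}<K$. Therefore $c(T)>2^{-K}Rn/K=3n\cdot\varepsilon R$. An algorithm as in the statement would distinguish the two cases in time $O(N^{3a+7})$, contrary to Proposition 2.5. □

## 5 On the approximation of positive instances of the BMEP

Fix an integer $t\ge1$ and put $K=\lceil e^t\rceil$. If $n\le K$, we solve the instance by enumeration. Otherwise, let $\mathcal T$ be the set of all UBTs on nonempty subsets of $\Gamma$ with at most $K$ items. Write $S(P)$ for the leaf set of $P\in\mathcal T$, and consider the linear program

$$\min\sum_{P\in\mathcal T}c(P)\,x_P\quad\text{s.t.}\quad\sum_{P:\,i\in S(P)}x_P=1\ \ (i\in\Gamma),\qquad\sum_{P\in\mathcal T}x_P\le\frac{32n}{K},\qquad x\ge0. \tag{11}$$

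By Proposition 3.1, it is feasible and its value is at most $8\,OPT$. We round it as one does for set cover, and then remove the randomness by the method of conditional expectations [11].

> **Sample-and-Thin BMEP Solver**
>
> **Input:** A matrix $\mathbf D$ on $\Gamma$ and an integer $t\ge1$ with $\lceil e^t\rceil<n$.
> **Output:** A UBT on $\Gamma$.
>
> 1. Compute an optimal vertex $x$ of (11).
> 2. Make $t$ copies of each $P\in\mathcal T$, and select each copy independently with probability $x_P$.
> 3. Assign each covered item to one of the selected copies containing it, uniformly and independently.
> 4. Replace each selected copy $P$ by $P|A_P$, where $A_P$ is the set of items assigned to it. Discard empty trees, and make each uncovered item a one-vertex tree.
> 5. Join the trees by Proposition 3.2 and return the result.

The following guarantee does not require positive distances.

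**Proposition 5.1.** *For every integer $t\ge1$ and every instance $\mathbf D$, one can compute deterministically a UBT $T$ on $\Gamma$ with*

$$c(T)\le2^{\,et^2+4t+6}\,OPT+O(t^7e^{-t})\,U.$$

*The running time is $n^{O(e^t)}$ times a polynomial in the encoding length of $\mathbf D$. The implied constants are absolute.*

*Proof.* Let $q$ be the number of selected copies plus the number of uncovered items, and put

$$\Phi=\sum_{\text{selected copies }P}c(P|A_P)+2qU/n.$$

By Proposition 3.2, the output costs at most $\Phi+2\,OPT$.

An item $i$ is uncovered with probability $\prod_{P:\,i\in S(P)}(1-x_P)^t\le e^{-t}$. Hence $\mathbb E\,q\le(32t+1)e^{-t}n$.

Condition on the selection of one particular copy of $P$. For $j\in S(P)$, let $N_j$ be the number of selected copies containing $j$. Then $N_j-1$ is a sum of independent indicators with total mean at most $t$, so

$$\mathbb E\,e^{N_j/2}\le\sqrt e\cdot e^{(\sqrt e-1)t}.$$

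Thus (5) holds, and Proposition 3.3 applies to $P$ and $A_P$. The equality constraints in (11) give $\sum_Px_P\,u(S(P))=U$. Summing over all copies, we get

$$\mathbb E\,\Phi\le 8t\cdot2^{\,et^2+3t+3}\,OPT+O(t^7e^{-t})\,U.$$

Since $t\le2^{t-1}$, every outcome with $\Phi\le\mathbb E\,\Phi$ satisfies the stated bound.

It remains to find such an outcome. We have $|\mathcal T|=n^{O(K)}$. A vertex of (11) has at most $n+1$ nonzero coordinates, so at most $t(n+1)$ copies can be selected. We fix the decisions of line 2 and then those of line 3, one at a time, never increasing the conditional expectation of $\Phi$.

These conditional expectations can be computed exactly. That of $q$ is a sum of explicit products. For the term of a copy $P$ during line 2, the vector $(N_j)_{j\in S(P)}$ takes at most $(t(n+1)+1)^K=n^{O(K)}$ values. Its distribution is obtained by convolving the contributions of the undecided copies. Given this vector, we sum over the at most $2^K$ possible sets $A_P$. During line 3, only this last sum is needed. All rational numbers involved have encoding length $n^{O(K)}$ times a polynomial in that of $\mathbf D$. □

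We can now state our main result.

**Proposition 5.2.** *Consider positive instances of the BMEP, and let $r=\min\{\rho,2+\varphi n\}$.*

1. *For every sufficiently small fixed $\varepsilon>0$, a deterministic polynomial-time algorithm has ratio at most $\varepsilon r+C_\varepsilon$ on every such instance, where, as $\varepsilon\to0$,*
$$C_\varepsilon=\exp\big((e\ln2+o(1))\ln^2(1/\varepsilon)\big).$$

2. *For every sufficiently large fixed $R$, a deterministic polynomial-time algorithm has ratio at most*
$$R\,e^{-0.728\sqrt{\ln R}}$$
*on all instances with $r\le R$. These include all instances with off-diagonal entries in $[1,R]$.*

3. *Unless $\mathcal P=\mathcal{NP}$, the constant $e\ln2\approx1.884$ in part 1 cannot be replaced by a constant smaller than 1, and the constant $0.728$ in part 2 cannot be replaced by a constant larger than 1.*

*Proof.* By Proposition 5.1 and (3), for each fixed $t$ we achieve in polynomial time the ratio

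$$2^{\,et^2+4t+6}+O(t^7e^{-t})\,r. \tag{12}$$

Part 1 follows by taking $t=\lceil\ln(1/\varepsilon)+8\ln\ln(1/\varepsilon)\rceil$.

For part 2, take $t=\lfloor\sqrt{\ln R/(e\ln2)}\rfloor-2$. The first term of (12) is at most $2^{e(t+2)^2}e^{-t}\le Re^{-t}$. Hence (12) is

$$O\Big(R\,(\ln R)^{7/2}\,e^{-\sqrt{\ln R/(e\ln2)}}\Big),$$

and $1/\sqrt{e\ln2}>0.7285$. If the off-diagonal entries lie in $[1,R]$, then $L_i^-\ge1/2$ and $L_i^+\le R/2$, so $r\le\rho\le R$.

The second assertion of part 3 is Proposition 4.2. For the first, suppose that the ratio $\varepsilon r+\exp(\theta\ln^2(1/\varepsilon))$ is achievable for some $0<\theta<1$ and arbitrarily small $\varepsilon$. Choose $\theta<\theta'<1$ and put $R=\lceil\exp(\theta'\ln^2(1/\varepsilon))\rceil$. For small $\varepsilon$, the ratio on instances with off-diagonal entries in $\{1,R\}$ is then at most

$$2\varepsilon R=R\,e^{-(1/\sqrt{\theta'}-o(1))\sqrt{\ln R}}.$$

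Since $1/\sqrt{\theta'}>1$, Proposition 4.2 gives $\mathcal P=\mathcal{NP}$. □

**Remark 5.3.** By also running the algorithm of [2] and keeping the cheaper tree, one obtains the ratio $\min\{r,\varepsilon r+C_\varepsilon\}$. We have not determined the best coefficient of $\sqrt{\ln R}$. Assuming $\mathcal P\ne\mathcal{NP}$, Proposition 5.2 places it between $0.728$ and $1$.

Proposition 5.2 improves on $r$ only when $r$ is large. We close with an elementary algorithm that improves on the bound $\rho$ whenever $\rho>1$ and $n\ge5$, and whose running time has fixed degree. It also bounds the *differential ratio* $(c(T)-OPT)/(\max_{T'}c(T')-OPT)$ considered in [2].

**Proposition 5.4.** *Let $n\ge5$, and let $\bar c$ be the average cost of the UBTs on $\Gamma$. One can compute in polynomial time a UBT $T$ with*

$$c(T)-OPT\le\Big(\frac12+\frac1n\Big)(\bar c-OPT).$$

*In particular, its differential ratio is at most $\frac12+\frac1n$. On positive instances, its approximation ratio is at most $1+(\frac12+\frac1n)(\rho-1)$.*

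*Proof.* Let $\Sigma=\sum_{i<j}d_{ij}$. By symmetry and Kraft's equality, $\bar c=2\Sigma/(n-1)$. Recall that some tour has length at most $OPT$.

Suppose that $n$ is even. This tour splits into two perfect matchings, so a minimum perfect matching has weight $w\le OPT/2$. Attach each matched pair to a new vertex, and attach all these vertices to a common center. In the sense of Proposition 2.2, this tree costs

$$w+\frac{\Sigma-w}{n-2}\le\frac{n-3}{2(n-2)}\,OPT+\frac{n-1}{2(n-2)}\,\bar c.$$

The two coefficients sum to 1, and the second is at most $\frac12+\frac1n$.

Suppose that $n$ is odd. For each $z\in\Gamma$, build the same tree from a minimum perfect matching of $\Gamma\setminus\{z\}$, of weight $w_z$, and attach $z$ to the center. Its cost is

$$w_z+\frac{\Sigma-w_z+\sum_jd_{zj}}{n-1}.$$

The tour contains a perfect matching of each $\Gamma\setminus\{z\}$, and each tour edge belongs to $(n-1)/2$ of these matchings. So the average of $w_z$ is at most $\frac{n-1}{2n}OPT$. The cheapest of the $n$ trees therefore costs at most $(\frac12-\frac1n)OPT+(\frac12+\frac1n)\bar c$.

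In both cases, Proposition 2.2 gives the required UBT. The last two assertions follow from $\bar c\le\max_{T'}c(T')$ and from the bound $\max_{T'}c(T')\le\rho\,OPT$ of Proposition 2.3. □

## References

[1] D. Catanzaro, M. Frohn, O. Gascuel, and R. Pesenti. A tutorial on the balanced minimum evolution problem. *European Journal of Operational Research*, 300(1):1–19, 2022.

[2] D. Catanzaro, R. Pesenti, and F. Pisanu. A note on the approximability of the balanced minimum evolution problem. *Operations Research Letters*, 67:107438, 2026.

[3] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *Proceedings of FOCS*, 2017. Full version: arXiv:1708.04218, Section 5.1.

[4] L. Chindelevitch, M. Penn, and S. Bhatt. A compact weight-space integer programming formulation for balanced minimum evolution. arXiv:2610.23947, 2026.

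[5] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[6] S. Fiorini and G. Joret. Approximating the balanced minimum evolution problem. *Operations Research Letters*, 40(1):31–35, 2012.

[7] G. N. Frederickson. Ambivalent data structures for dynamic 2-edge-connectivity and k smallest spanning trees. *SIAM Journal on Computing*, 26(2):484–538, 1997.

[8] M. Frohn. On the approximability of the fixed-tree balanced minimum evolution problem. *Optimization Letters*, 15(6):2321–2329, 2021.

[9] B. Leahy and P. Skums. A compact rooted-tree ILP formulation for the balanced minimum evolution problem. arXiv:2612.04269, 2026.

[10] Y. Pauplin. Direct calculation of a tree length using a distance matrix. *Journal of Molecular Evolution*, 51(1):41–47, 2000.

[11] P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, 37(2):130–143, 1988.

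[12] C. Semple and M. Steel. Cyclic permutations and evolutionary trees. *Advances in Applied Mathematics*, 32(4):669–680, 2004.

[13] P. Skums. Phylogenetic inference under the balanced minimum evolution criterion via semidefinite programming. arXiv:2604.12164, 2026.

[14] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of STOC*, pages 453–461, 2001.
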